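# Combinatorial Logistic Bandits: Near-Minimax Regret of Order $d^{3/4}\sqrt T$ with Any Approximation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial logistic bandit (CLogB), an action triggers at most $K$ of $m$ base arms, whose binary outcomes follow a $d$-dimensional logistic model. The best known leading regret terms, due to Liu, Dai, Wang, Hajiesmaili and Lui, are $\tilde O(d\sqrt{KT})$ under the 1-norm triggering probability modulated (TPM) condition and $\tilde O(d\sqrt T)$ under its variance modulated version (TPVM). We replace the factor $d$ in both by $d^{3/4}h^{1/4}$, where $h=\min\{d,\log(3m)\}$. Under the TPM condition we also replace $K$ by the total outcome variance of near-optimal actions. The bounds hold for adaptively chosen features, nonlinear rewards, unknown triggering probabilities and any approximation oracle. Our algorithm, RT-CLogUCB, uses only convex programs of polynomial size and $O(\log 2d)$ oracle calls per round. A lower bound shows that the new worst-case rate is optimal up to logarithmic factors when $m\ge Kd$ and $T$ is large.

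## 1 Introduction

Combinatorial bandits with probabilistically triggered arms [11, 16] model sequential decisions, such as rankings and routes, that consist of many components and reveal the outcomes of only some of them. When the components are numerous, their means are tied together through features [12, 15]. For binary outcomes, Liu et al. [10] introduced the CLogB model. Their main result is a regret bound of $\tilde O(B_vd\sqrt T+B_1\kappa d^2)$, where $B_v,B_1$ are smoothness coefficients and $\kappa$ measures the nonlinearity of the link.

The leading term of this bound involves neither $\kappa$ nor $K$, but it is linear in $d$. Jin [8] recently showed that single-arm linear bandits with $n\ge d$ adaptively chosen actions have minimax regret of order $d^{3/4}\min\{d,\log n\}^{1/4}\sqrt T$, up to logarithms. A combinatorial problem can have about $m^K$ actions. That rate therefore promises no gain once $K\ge d$, which is the regime emphasized in [10]. This leads to the question:

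*Can the factor $d$ be reduced for combinatorial actions, at a price that depends on the number of **base arms** and not on the number of **actions**?*

### 1.1 Our Contributions

We answer this question affirmatively. Table 1 summarizes the results, and Appendix A discusses further related work.

**Table 1.** Regret bounds up to logarithmic factors, with $h=\min\{d,\log(3m)\}$ and $v_*\le K/4$.

| Result | Condition | Leading term | Lower-order term | Features | Estimation |
|---|---|---|---|---|---|
| CLogUCB [10] | TPM | $B_1d\sqrt{\kappa KT}$ | – | arbitrary | convex |
| VA-CLogUCB [10] | TPM | $B_1d\sqrt{KT}$ | $B_1\kappa d^2$ | arbitrary | nonconvex |
| VA-CLogUCB [10] | TPVM | $B_vd\sqrt T$ | $B_1\kappa d^2$ | arbitrary | nonconvex |
| EVA-CLogUCB [10] | TPVM | $B_vd\sqrt T$ | $B_1\kappa Kd^2$ | fixed | convex |
| **Theorem 1** | TPM | $B_1d^{3/4}h^{1/4}\sqrt{v_*T}$ | $B_1d^{3/2}h^{-1/2}(\kappa d+K)$ | arbitrary | convex |
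| **Theorem 2** | TPVM | $B_vd^{3/4}h^{1/4}\sqrt T$ | $B_1d^{3/2}h^{-1/2}(\kappa d+K)$ | arbitrary | convex |

First, for every $D\in[1,\sqrt{d/h}]$, RT-CLogUCB has regret
$$\tilde O\big(B_vd\sqrt{T/D}+B_1Dd(\kappa d+K)\big)$$
under the TPVM condition. The table shows the largest $D$, which saves a factor $d^{1/4}$ for polynomially many base arms. Already $D=1$ attains the leading term of [10] with convex estimation and time-varying features, which the conclusion of [10] leaves open.

Second, under the TPM condition the same algorithm adapts to a variance parameter $v_*$ that it does not know. For $K=1$, $v_*$ is the largest variance $1/\kappa_*$ of an optimal arm. This gives the factor $1/\sqrt{\kappa_*}$ asked for in [10, Section 5.2], together with a combinatorial analogue.

Third, we prove a lower bound of $\tilde\Omega(d^{3/4}h^{1/4}\sqrt{KT})$ on instances with $B_1=1$ and $B_v=\sqrt K/2$ (Theorem 3). It matches both leading terms.

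**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_G=\sqrt{x^\top Gx}$. The sigmoid is $\ell(u)=(1+e^{-u})^{-1}$, with derivative $\dot\ell=\ell(1-\ell)$. The letter $C$ denotes absolute constants that may change between lines. The notation $\tilde O$ hides powers of $\log(2dKT)$ and, as in [10], a polynomial in the parameter norm $L$. It hides no dependence on $m$ or $\kappa$.

## 2 Problem Setting

### 2.1 Combinatorial Logistic Bandit Model

**Base arms.** An unknown $\theta^*\in\mathbb R^d$ is fixed. In round $t\in[T]$ the learner sees features $\phi_t(i)\in\mathbb R^d$ for $i\in[m]$. These may depend on $\theta^*$, on the past, and on the environment's randomness. Arm $i$ has logit $u_{t,i}=\phi_t(i)^\top\theta^*$ and an independent Bernoulli outcome with mean $\mu_{t,i}=\ell(u_{t,i})$.

**Actions and feedback.** The learner plays $S_t\in\mathcal S$ and observes the outcomes of a random set $\tau_t$ of at most $K$ arms. Arm $i$ belongs to $\tau_t$ with probability $p_i^{\mu_t,S_t}$, which the learner need not know.

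Triggered arms are revealed one at a time, and the choice of the next arm, or the decision to stop, does not depend on unrevealed outcomes. The proof of [10, Lemma 1] uses this property with the arms in index order. We allow any order.

**Reward and regret.** The expected reward is $r(S_t;\mu_t)$ for a function $r$ that the learner can evaluate. An offline oracle satisfies $r(\mathrm{ORACLE}(\mu);\mu)\ge\alpha\max_Sr(S;\mu)$, where $\alpha\in(0,1]$. With $\mathrm{OPT}_t=\max_Sr(S;\mu_t)$, define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-r(S_t;\mu_t)\big),\qquad \Delta_t(S)=\big(\alpha\,\mathrm{OPT}_t-r(S;\mu_t)\big)_+ .$$

### 2.2 Connections to Existing Models

Jin [8] runs an adversarial bandit algorithm over exponentially many corrections of the ridge estimator. It scores each correction with an unbiased estimate of a linear reward, obtained from an exploration design over all actions.

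**Overview of the technical challenges.** These tools are unavailable in CLogB. Rewards are nonlinear, and actions are accessible only through an approximation oracle. A design cannot be computed, because the information that an action provides depends on unknown triggering probabilities.

We therefore work at the level of base arms. Every displayed feature is *retested* on the data that arrive after it, and the estimator must pass all these tests. The resulting bonus is smaller than the usual one. It can be invalid in individual rounds, but we bound the total inflation that it needs. A random choice of the optimism level then supplies this inflation.

### 2.3 Key Assumptions and Conditions

**Assumption 1.** For a known $L\ge1$, $\theta^*$ lies in $\mathbb B=\{\theta:\|\theta\|_2\le L\}$. All features satisfy $\|\phi_t(i)\|_2\le1$.

**Assumption 2.** For a known $\kappa\ge4$, $\dot\ell(u_{t,i})\ge1/\kappa$ for all $t$ and $i$.

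**Condition 1 (Monotonicity).** If $\mu\le\mu'$ coordinatewise, then $r(S;\mu)\le r(S;\mu')$.

**Condition 2 (1-norm TPM smoothness [16]).** $|r(S;\mu')-r(S;\mu)|\le B_1\sum_ip_i^{\mu,S}|\mu_i'-\mu_i|$.

**Condition 3 (TPVM smoothness [11]).** For $\mu,\mu'\in(0,1)^m$ and $\zeta,\zeta'\in[-1,1]^m$ with $\mu'=\mu+\zeta+\zeta'$,
$$|r(S;\mu')-r(S;\mu)|\le B_v\Big(\sum_ip_i^{\mu,S}\frac{\zeta_i^2}{\mu_i(1-\mu_i)}\Big)^{1/2}+B_1\sum_ip_i^{\mu,S}|\zeta_i'|.$$

Theorem 3 of [10] raises $p_i^{\mu,S}$ in the first sum to an exponent at least 1. Each such condition implies Condition 3. Setting $\zeta=0$ gives Condition 2 on $(0,1)^m$, which is all we use.

**The variance parameter.** Let $v_t(S)=\sum_ip_i^{\mu_t,S}\mu_{t,i}(1-\mu_{t,i})$. We write $v_*$ for any nonnegative constant such that, almost surely,
$$v_t(S)\le v_*+\kappa\Delta_t(S)/B_1\quad\text{for all }t\text{ and }S.\tag{1}$$
This is not an extra assumption, since $v_*=K/4$ always works. In an ordinary logistic bandit, $K=B_1=\alpha=1$. As $\mu(1-\mu)$ is 1-Lipschitz, any bound $1/\kappa_*$ on the variances of the optimal arms then serves as $v_*$.

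## 3 Representative Applications

All four applications in [10] have sequential triggering. We use the smoothness coefficients in [10, Table 2] and take $m$ polynomial in $d,K,T$.

| Application | Leading term in [10] | Leading term here |
|---|---|---|
| Content delivery to $n$ users | $d\sqrt{nT}$ | $d^{3/4}\sqrt{nT}$ |
| Learning to rank | $d\sqrt T$ | $d^{3/4}\sqrt{r_{\max}T}$, with $r_{\max}\le1$ |
| Channel allocation for $K$ users | $d\sqrt{KT}$ | $d^{3/4}\sqrt{r_{\max}T}$, with $r_{\max}\le K$ |
| Packet routing | $d\sqrt T$ | $d^{3/4}\sqrt{(1-r_{\min})T}$ |

Here $r_{\min}\le\mathrm{OPT}_t\le r_{\max}$ for all $t$. The first row follows from Theorem 2 and the others from Theorem 1. For ranking and allocation, $v_t(S)\le\sum_ip_i^{\mu_t,S}\mu_{t,i}=r(S;\mu_t)$. For routing, $\alpha=1$ and $v_t(S)\le\sum_ip_i^{\mu_t,S}(1-\mu_{t,i})=1-\mathrm{OPT}_t+\Delta_t(S)$.

## 4 Retested Estimation, Confidence Region and Exploration Bonus

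Fix a real $D\in[1,\sqrt{d/h}]$ and set
$$\Gamma=d\log(2+DKT),\qquad\eta=4(1+2L),\qquad\lambda=12\eta+5\Gamma,$$
$$\beta^2=\lambda L^2+12\eta^2\Gamma,\qquad\gamma=2\beta/D,\qquad R=\lceil\log_2D\rceil.$$
Both $\Gamma$ and $\beta^2$ are $\tilde O(d)$.

We pad each round to exactly $K$ observations, using zero features and fair coins, and number the observations in the order revealed. Observation $n$ has feature $\psi_n$ and outcome $X_n$. Round $t$ starts at index $n_t=(t-1)K+1$.

### 4.1 Pilot Estimation

The pilot is a one-pass Newton-type estimator in the style of [6, 17]. Let $\mathrm{Proj}_G$ be the projection onto $\mathbb B$ in the norm $\|\cdot\|_G$. Start from $\hat\theta_1=0$ and $H_1=\lambda I$, and put
$$c_n=\psi_n^\top\hat\theta_n,\qquad\sigma_n^2=\max\{\dot\ell(c_n),1/\kappa\},\qquad H_{n+1}=H_n+\sigma_n^2\psi_n\psi_n^\top,$$
$$\hat\theta_{n+1}=\mathrm{Proj}_{H_{n+1}}\big(\hat\theta_n+\eta H_{n+1}^{-1}\psi_n(X_n-\ell(c_n))\big).$$
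The *pilot interval* $I_{t,i}$ has center $\phi_t(i)^\top\hat\theta_{n_t}$ and radius $\omega_{t,i}=\beta\|\phi_t(i)\|_{H_{n_t}^{-1}}$.

Arm $i$ is *settled* in round $t$ if $\omega_{t,i}\le1/(2D)$. An observation of a settled arm is turned into the linear regression sample
$$x_n=\sigma_n\psi_n,\qquad y_n=\sigma_nc_n+(X_n-\ell(c_n))/\sigma_n.$$
For all other observations, $x_n=0$ and $y_n=0$. Define
$$A_n=\lambda I+\sum_{k<n}x_kx_k^\top,\qquad\Lambda_n=A_n/D,\qquad\Pi_n=I-x_nx_n^\top\Lambda_n^{-1},\qquad P_{s,n}=\Pi_{n-1}\cdots\Pi_s,$$
with $P_{s,s}=I$.

### 4.2 Retested Confidence Region

We group the rounds into *windows*. A window closes at the end of a round if it contains at least $T/D$ rounds, or if $\log\det H_n+\log\det A_n$ has grown by at least $\Gamma/D$ since it opened. Each log-determinant grows by at most $\Gamma$ overall. Hence there are at most $3D+1\le4D$ windows, each with at most $T/D+1$ rounds.

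For $n\ge n_t$, a parameter $\theta$ *passes test $(t,i,n)$* if
$$\Big|\sum_{k=n_t}^{n-1}g_k\,(y_k-x_k^\top\theta)\Big|\le\gamma\|\phi_t(i)\|_{\Lambda_{n_t}^{-1}},\qquad\text{where }g_k=x_k^\top\Lambda_k^{-1}P_{n_t,k}\,\phi_t(i).\tag{2}$$
The $g_k$ are a preconditioned form of the decorrelating weights of Deshpande et al. [4]. Each is known before $X_k$ is drawn. The test therefore involves a scalar martingale, however the features are chosen.

Let $\mathcal C_t$ be the set of $\theta\in\mathbb B$ that pass every test $(t',i,s)$ in which $s$ is the first index of a window and $n_{t'}<s\le n_t$. These sets are convex and decrease with $t$. Our estimator is
$$\tilde\theta_t=\arg\min_{\theta\in\mathcal C_t}F_{n_t}(\theta),\qquad F_n(\theta)=\lambda\|\theta\|_2^2+\sum_{k<n}(y_k-x_k^\top\theta)^2,\tag{3}$$
with $\tilde\theta_t=0$ if $\mathcal C_t$ is empty.

Call round $t$ *good* if the concentration statements (G1)–(G3) of Appendix C.1 hold at every index $n\le n_t$. Good rounds form an initial segment of $[T]$. Whether a round is good is determined before its action is drawn.

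**Lemma 1 (Confidence regions).** With probability at least $1-1/T$, all rounds are good. In a good round, $\theta^*\in\mathcal C_t$ and $u_{t,i}\in I_{t,i}$ for all $i$.

The usual analysis allows a squared error of order $\beta^2$ in each round. The next lemma shows that the estimator's squared displacements have that order *in total*.

**Lemma 2 (Total movement).** Let $t_1<\dots<t_J$ be good rounds, with $J\le4D$. Put $\theta_a=\tilde\theta_{t_a}$ and $\theta_{J+1}=\theta^*$. Then
$$\sum_{a=1}^J\|\theta_{a+1}-\theta_a\|^2_{A_{n_{t_a}}}\le C\beta^2.$$

### 4.3 Exploration Bonus

At the first index $s$ of each window, set $M_s=\Lambda_s/D$. Within the window, update
$$M_{n+1}=\Pi_nM_n\Pi_n^\top+x_nx_n^\top.\tag{4}$$
The bonus is $\rho_{t,i}=\gamma\|\phi_t(i)\|_{M_{n_t}^{-1}}$. When a window opens, it equals $2\beta\|\phi_t(i)\|_{A_{n_t}^{-1}}$, which is the usual size. It becomes $\sqrt D$ times smaller as $M_n$ approaches $\Lambda_n$.

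Let $\tilde u_{t,i}$ be the point of $I_{t,i}$ nearest to $\phi_t(i)^\top\tilde\theta_t$. For the analysis, let $j_t$ be the least integer $j\ge0$ such that $|\tilde u_{t,i}-u_{t,i}|\le2^j\rho_{t,i}$ for all $i\in[m]$.

**Lemma 3 (Total inflation of the bonus).** Every good round has $j_t\le R$. Moreover,
$$\sum_{\text{windows }\mathcal W}\ \max_{t\in\mathcal W,\ t\text{ good}}4^{j_t}\le C(R+1)^2D,$$
where an empty maximum is zero.

Lemmas 1–3 are proved in Appendix C.

## 5 RT-CLogUCB Algorithm and Regret Analysis under 1-Norm TPM and TPVM Smoothness Conditions

The learner does not know $j_t$. It samples an optimism level with geometrically decreasing probabilities, a device borrowed from corruption-robust bandits [13].

**Algorithm 1 (RT-CLogUCB: Retested Combinatorial Logistic UCB).** The inputs are $L,\kappa,K,T,D$ and ORACLE. In each round $t$:

1. Observe the features. Compute $\tilde\theta_t$ by (3), and compute $I_{t,i}$, $\tilde u_{t,i}$ and $\rho_{t,i}$ for all $i$.
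2. For $j=0,\dots,R$, set $\bar\mu^j_{t,i}=\ell\big(\min\{\tilde u_{t,i}+2^j\rho_{t,i},\ \max I_{t,i}\}\big)$ and $O^j=\mathrm{ORACLE}(\bar\mu_t^j)$.
3. For each $j$, let $S^j$ maximize $r(\cdot\,;\bar\mu_t^j)$ over $\{O^0,\dots,O^R\}$.
4. Draw $j\in\{0,\dots,R\}$ with probability $q_j\propto4^{-j}$ and play $S_t=S^j$.
5. Process the observations as in Section 4, and close the window if required.

Step 3 makes the candidates comparable across levels. An approximation oracle alone does not guarantee this.

**Theorem 1.** Under Assumptions 1–2 and Conditions 1–2, for every $D\in[1,\sqrt{d/h}]$, RT-CLogUCB satisfies
$$\mathrm{Reg}(T)=\tilde O\Big(B_1d\sqrt{v_*T/D}+B_1Dd(\kappa d+K)\Big).$$

**Theorem 2.** Under Assumptions 1–2 and Conditions 1 and 3, for every $D\in[1,\sqrt{d/h}]$, RT-CLogUCB satisfies
$$\mathrm{Reg}(T)=\tilde O\Big(B_vd\sqrt{T/D}+B_1Dd(\kappa d+K)\Big).$$
In particular, $D=\sqrt{d/h}$ gives $\tilde O\big(B_vd^{3/4}h^{1/4}\sqrt T+B_1d^{3/2}h^{-1/2}(\kappa d+K)\big)$.

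**Discussion.** For $D=1$, the leading term of Theorem 2 dominates from $T_0=(B_1/B_v)^2(\kappa d+K)^2$ onward. For $T\ge T_0$, choose $D=\min\{\sqrt{d/h},(T/T_0)^{1/3}\}$. The whole bound is then $\tilde O(B_vd\sqrt{T/D})$, so the gain begins as soon as $T\gg T_0$.

The lower-order term of [10, Theorem 3] contains no $K$. However, the elliptical potential lemma used there requires the initial regularizer, which is $\tilde O(d)$, to be at least $K$. Under that hypothesis our $K$ is absorbed into $\kappa d$.

Without that hypothesis, a term linear in $K$ is unavoidable. Take $d=T=1$, $\theta^*=\pm1$, additive rewards, and two disjoint actions of size $K$ with features $+1$ and $-1$. The worst-case regret is $\Omega(K)$, while $B_v=\sqrt K/2$.

Each round uses $O(mTKd)$ operations to update the tests and $\mathrm{poly}(d)(m+K)$ for the pilot and the bonuses. It also uses $R+1$ oracle calls and $(R+1)^2$ evaluations of $r$. Finally, it solves the convex program (3), which has $d$ variables, one ball constraint and $O(mTD)$ linear constraints. The analysis treats convex programs as solved exactly.

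*Proof idea.* Inside a window, $M_n$ obeys an elliptical potential bound. If level 0 were always valid, each window would cost $\tilde O(B_v\gamma\sqrt{dT/D})$. Level $j$ multiplies the bonus by $2^j$ but is played in a $4^{-j}$ fraction of the rounds, so it costs the same amount. When level $j_t>0$ is needed, Step 3 lets us charge the regret of the lower levels to the uncertainty of $S^{j_t}$. This multiplies the cost by $4^{j_t}$. By Lemma 3 the multipliers sum to $\tilde O(D)$, and $D\gamma\sqrt{dT/D}=\tilde O(d\sqrt{T/D})$. The full proof is in Appendix D. ∎

## 6 Regret Lower Bound

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $K\ge1$, $m\ge Kd$ and $T\ge Cd^6$. For every algorithm there is an instance with $L=1$, $\kappa=6$, $\alpha=1$, actions of size $K$, $\tau_t=S_t$ and $r(S;\mu)=\sum_{i\in S}\mu_i$ on which
$$\mathrm{Reg}(T)\ge c\,d^{3/4}\min\Big\{d,\frac{\log(m/K)}{\log d}\Big\}^{1/4}\sqrt{KT}.$$

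**Discussion.** These instances have $B_1=1$, $B_v=\sqrt K/2$ and $v_*\le K/4$. The leading terms of Theorems 1 and 2 are therefore tight up to powers of $\log(dKT)$. The features of the instances are chosen adaptively.

The proof, in Appendix E, follows the scheme of Jin [8] for Gaussian linear bandits. We use a sign-based construction, allow $K$ observations per round, and transfer the result to logistic outcomes.

## 7 Conclusion

For $m\ge Kd$ and long horizons, the minimax regret of CLogB under the TPM condition is $\tilde\Theta(B_1d^{3/4}h^{1/4}\sqrt{KT})$. It is attained with convex estimation and any approximation oracle. We have not determined the minimax rate for $m<Kd$, and we do not claim that the lower-order term or the dependence on $L$ is optimal.

# Appendix

## A Extended Related Works

**Linear and logistic bandits.** For single arms, [5] removed $\kappa$ from the leading term and [1] obtained the rate $d\sqrt{T/\kappa_*}$. Our treatment of $v_*$ uses the idea from [1] of bounding variance by regret. Later work improved the computation and the dependence on $L$ [6, 9, 17], keeping the factor $d$. The $\sqrt{dT}$ rates for finitely many arms [2, 3] require features that do not react to past outcomes. The exponent $3/4$ for adaptive features, and the idea of correcting an estimator along displayed features, are due to Jin [8].

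**Contextual combinatorial bandits.** For linear means, the known rates are $d\sqrt{KT}$ [15] and $B_vd\sqrt T$ [12]. The matching lower bound in [15] uses exponentially many base arms, so it is consistent with our results. For additive rewards and semi-bandit feedback, Qin and Zhang [14] obtain $\tilde O(\sqrt{KmdT})$ for $d$-parameter classes. That bound is polynomial in $m$, and it is smaller than our leading term $d^{3/4}h^{1/4}\sqrt{KT}$ only when $m=\tilde O(\sqrt d)$.

## B Notations and Preliminaries

Put $\chi=1+2L=\eta/4$, $\delta=1/(5T^2)$ and $\iota=2h+\log(2/\delta)$. Since $\log(2/\delta)\le3\log(2+T)$, $h\ge1$ and $D^2h\le d$, we have
$$\log(1/\delta)\le3\Gamma,\qquad D^2\iota\le5\Gamma\le\lambda,\qquad6\sqrt\iota\le\beta/D.\tag{5}$$

**Martingales.** Let $\mathcal F_n$ contain everything up to the moment just before $X_n$ is revealed. Put $u_n=\psi_n^\top\theta^*$ and $\varepsilon_n=X_n-\ell(u_n)$. Given $\mathcal F_n$, $\varepsilon_n$ has mean zero and variance $\dot\ell(u_n)$.

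Let $Z_k$ be $\mathcal F_{k+1}$-measurable and let $\delta'\in(0,1)$. Each statement below holds for all partial sums simultaneously, with probability at least $1-\delta'$.

- **(M1)** If $\mathbb E[Z_k|\mathcal F_k]=0$ and $|sZ_k|\le1$ for a constant $s>0$, then $\sum Z_k\le s\sum\mathbb E[Z_k^2|\mathcal F_k]+s^{-1}\log(1/\delta')$.
- **(M2)** If $Z_k\in[0,1]$, then $\sum Z_k\le2\sum\mathbb E[Z_k|\mathcal F_k]+\log(1/\delta')$.

Both follow from Ville's inequality, using $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+2x$ on $[0,1]$.

**Self-concordance.** We have $\dot\ell(u')\le e^{|u-u'|}\dot\ell(u)$. Put $z_n=c_n-u_n$ and $a_n=\int_0^1\dot\ell(u_n+vz_n)\,dv$, so that $X_n-\ell(c_n)=\varepsilon_n-a_nz_n$.

By Assumption 2, $\sigma_n^2$ lies between $\dot\ell(c_n)$ and $\max\{\dot\ell(c_n),\dot\ell(u_n)\}$. Also $|z_n|\le2L$ and $\int_0^1e^{-v|z|}dv\ge1/(1+|z|)$. Hence
$$\max\{\sigma_n^2,\dot\ell(u_n)\}\le(1+|z_n|)a_n\le\chi a_n,\qquad e^{-|z_n|}\le a_n/\sigma_n^2\le e^{|z_n|}.\tag{6}$$

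**Determinants.** For $G\succ0$ we use the standard inequalities
$$\|x\|^2_{(G+xx^\top)^{-1}}\le\log\frac{\det(G+xx^\top)}{\det G},\qquad1+\sum_k\|x_k\|^2_{G^{-1}}\le\frac{\det(G+\sum_kx_kx_k^\top)}{\det G}.\tag{7}$$
Put $\nu_n=\|x_n\|^2_{A_{n+1}^{-1}}$ and $\pi_n=\|x_n\|^2_{\Lambda_n^{-1}}$. Then $\sum_n\nu_n\le\Gamma$. Since $\|x_n\|_2^2\le1/4$ and $\lambda\ge\max\{D,8\}$, we also have $\nu_n\le1/32$ and $\pi_n\le\min\{1/4,2D\nu_n\}$.

**Contraction.** Direct expansion gives
$$\Pi_n\Lambda_n\Pi_n^\top=\Lambda_n-(2-\pi_n)x_nx_n^\top,\qquad\Pi_n^\top\Lambda_n^{-1}\Pi_n=\Lambda_n^{-1}-(2-\pi_n)\Lambda_n^{-1}x_nx_n^\top\Lambda_n^{-1}.$$
These are the energy identities of the least-mean-squares filter (cf. [7]). As $\Lambda_n\preceq\Lambda_{n+1}$, they imply
$$\Pi_n\Lambda_n\Pi_n^\top+x_nx_n^\top\preceq\Lambda_{n+1},\qquad\Pi_n^\top\Lambda_{n+1}^{-1}\Pi_n+\Lambda_n^{-1}x_nx_n^\top\Lambda_n^{-1}\preceq\Lambda_n^{-1}.\tag{8}$$
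Since $\det\Pi_n=1-\pi_n>0$, induction on (4) gives $0\prec M_n\preceq\Lambda_n\preceq H_n$.

## C Confidence Region and Exploration Bonus

### C.1 Proof of Lemma 1

For an observation of a settled arm, put $\xi_k=\varepsilon_k/\sigma_k$ and $b_k=\sigma_kz_k(1-a_k/\sigma_k^2)$. Otherwise put $\xi_k=b_k=0$. In both cases,
$$y_k=x_k^\top\theta^*+\xi_k+b_k.$$
The three statements at index $n$ are as follows.

- **(G1)** $\|\hat\theta_n-\theta^*\|^2_{H_n}+\sum_{k<n}\sigma_k^2z_k^2\le\beta^2$.
- **(G2)** $\theta^*$ passes every test $(t,i,n)$ with $n_t\le n$.
- **(G3)** For every $t$ with $n_t\le n$ and every $\theta\in\mathbb B$, writing $e_k=x_k^\top(\theta-\theta^*)$,
$$2\sum_{k=n_t}^{n-1}\xi_ke_k\le\tfrac1{16}\|\theta-\tilde\theta_t\|^2_{A_{n_t}}+\sum_{k=n_t}^{n-1}\big(\tfrac14e_k^2+128\nu_k\big)+96\chi\log(1/\delta).$$

In a good round, (G1) gives $u_{t,i}\in I_{t,i}$ and (G2) gives $\theta^*\in\mathcal C_t$. It remains to bound the failure probability.

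**Statement (G1).** Projection does not increase the distance to $\theta^*$. Writing $Q=\sum_{k<n}a_kz_k^2$, we obtain
$$\|\hat\theta_n-\theta^*\|^2_{H_n}\le\lambda L^2+\sum_{k<n}\sigma_k^2z_k^2-2\eta Q+2\eta\sum_{k<n}z_k\varepsilon_k+\eta^2\sum_{k<n}(X_k-\ell(c_k))^2\|\psi_k\|^2_{H_{k+1}^{-1}}.$$
By (6) and (M1) with $s=1/(2\chi)$, we have $\sum z_k\varepsilon_k\le Q/2+2\chi\log(1/\delta)$.

If $|z_k|\le1$, then $\dot\ell(u_k)\le e\sigma_k^2$. Otherwise (6) gives $\dot\ell(u_k)\le2a_kz_k^2$. Therefore
$$\mathbb E[(X_k-\ell(c_k))^2|\mathcal F_k]=\dot\ell(u_k)+a_k^2z_k^2\le3(\sigma_k^2+a_kz_k^2).$$
By (M2) and (7), the last sum in the first display is at most $6\Gamma+6Q/\lambda+\log(1/\delta)$.

Since $\lambda\ge12\eta$, the total coefficient of $Q$ is at most $-\eta/2$. By (6), $\eta Q/2\ge2\sum\sigma_k^2z_k^2$. The remaining terms total $\lambda L^2+\eta^2(6\Gamma+2\log(1/\delta))\le\beta^2$. Thus (G1) holds for all $n$ with probability at least $1-2\delta$.

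**Consequences of (G1).** Suppose (G1) holds at $k$ and observation $k$ belongs to a settled arm. Since $H_k$ is increasing, $|z_k|\le1/(2D)$. Self-concordance and (6) give
$$\dot\ell(u_k)\le2\sigma_k^2,\qquad\mathbb E[\xi_k^2|\mathcal F_k]\le2,\qquad|b_k|\le\sigma_k|z_k|/D.\tag{9}$$
So $\sum_{k<n}b_k^2\le\beta^2/D^2$ whenever (G1) holds up to $n$.

In the applications of (M1) and (M2) below, we replace $\xi_k$ by zero if (G1) fails at $k$. This truncation is $\mathcal F_k$-measurable. It changes nothing on the event that (G1) always holds.

**Statement (G2).** Fix $t$ and a vector $\phi$ known at the start of round $t$, with $\|\phi\|_{\Lambda_{n_t}^{-1}}=1$. Put $f_k=P_{n_t,k}\phi$ and $g_k=x_k^\top\Lambda_k^{-1}f_k$. By (8),
$$\|f_{k+1}\|^2_{\Lambda_{k+1}^{-1}}+g_k^2\le\|f_k\|^2_{\Lambda_k^{-1}}.$$
Thus $\sum g_k^2\le1$, and by (5),
$$|g_k\xi_k|\le\|\psi_k\|_{\Lambda_k^{-1}}\|f_k\|_{\Lambda_k^{-1}}\le\sqrt{D/\lambda}\le\iota^{-1/2}.$$
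Apply (M1) to both signs, with $s=\sqrt\iota$ and $\delta'=e^{-\iota}$. All partial sums satisfy $|\sum g_k\xi_k|\le3\sqrt\iota$, except with probability $\delta e^{-2h}$.

If $h=\log(3m)$, take a union bound over the normalized nonzero features of round $t$. If $h=d$, take it over a $1/2$-net of the unit sphere of $\|\cdot\|_{\Lambda_{n_t}^{-1}}$ with at most $5^d\le e^{2h}$ points. The sum is linear in $\phi$, so the net gives the bound $6\sqrt\iota$ on the whole sphere.

In either case, $|\sum g_k(\xi_k+b_k)|\le6\sqrt\iota+\beta/D\le\gamma$. Over all $t$, the added failure probability is at most $T\delta$.

**Statement (G3).** Fix $t$. Define an auxiliary sequence by $\vartheta_{n_t}=\tilde\theta_t$ and
$$o_k=x_k^\top(\vartheta_k-\theta^*),\qquad\vartheta_{k+1}=\mathrm{Proj}_{A_{k+1}}\big(\vartheta_k+A_{k+1}^{-1}x_k(16\xi_k-4o_k)\big).$$
This sequence does not depend on $\theta$. For every $\theta\in\mathbb B$,
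$$\begin{aligned}\|\vartheta_{k+1}-\theta\|^2_{A_{k+1}}-\|\vartheta_k-\theta\|^2_{A_k}&\le(o_k-e_k)^2+2(16\xi_k-4o_k)(o_k-e_k)+(16\xi_k-4o_k)^2\nu_k\\&\le4e_k^2-32\xi_ke_k+(32\xi_ko_k-3o_k^2)+512\xi_k^2\nu_k.\end{aligned}$$
The second line uses $-7o^2+6oe+e^2\le-4o^2+4e^2$ and $\nu_k\le1/32$.

We have $|\xi_ko_k|\le\chi$ and $\xi_k^2\nu_k\le1$. By (M1) with $s=1/(32\chi)$, by (M2), and by (9),
$$\sum\xi_ko_k\le\tfrac1{16}\sum o_k^2+32\chi\log(1/\delta),\qquad\sum\xi_k^2\nu_k\le4\sum\nu_k+\log(1/\delta).$$
Summing the previous display over $k$ and dividing by 16 gives (G3). Over all $t$, the added failure probability is at most $2T\delta$.

The total failure probability is at most $(2+3T)\delta\le1/T$. ∎

### C.2 Proof of Lemma 2

Round 1 is always good, and adding it to the list only adds a nonnegative term. So assume $t_1=1$ and $J\le4D+1$. Put
$$E_a=\|\theta_{a+1}-\theta_a\|^2_{A_{n_{t_a}}},\qquad\Phi_a=F_{n_{t_a}}(\theta_a)-F_{n_{t_a}}(\theta^*).$$
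The point $\theta_{a+1}$ lies in the convex set $\mathcal C_{t_a}$, on which $\theta_a$ minimizes $F_{n_{t_a}}$. First-order optimality gives
$$F_{n_{t_a}}(\theta_{a+1})\ge F_{n_{t_a}}(\theta_a)+E_a.$$
For $a=J$ this says $\Phi_J\le-E_J$.

For $a<J$, put $e_k=x_k^\top(\theta_{a+1}-\theta^*)$. Then
$$(y_k-x_k^\top\theta_{a+1})^2-(y_k-x_k^\top\theta^*)^2=e_k^2-2(\xi_k+b_k)e_k\ge\tfrac12e_k^2-2\xi_ke_k-2b_k^2.$$
Sum over $n_{t_a}\le k<n_{t_{a+1}}$ and apply (G3). This yields
$$\Phi_{a+1}\ge\Phi_a+\tfrac{15}{16}E_a-\sum_k(128\nu_k+2b_k^2)-96\chi\log(1/\delta).$$
Since $\Phi_1\ge-\lambda L^2$, telescoping gives
$$\tfrac{15}{16}\sum_aE_a\le\lambda L^2+128\Gamma+2\beta^2+384\chi D\log(1/\delta)\le C\beta^2,$$
where the last step uses (5). ∎

### C.3 Proof of Lemma 3

In a good round, $|\tilde u_{t,i}-u_{t,i}|\le2\omega_{t,i}\le D\rho_{t,i}$, because $M_n\preceq H_n$. Hence $j_t\le R$.

From each window that contains a good round, choose a good round with the largest $j_t$. Call these rounds $t_1<\dots<t_J$, where $J\le4D$. Write $N_a=n_{t_a}$, and let $s_a$ be the first index of the window of $t_a$. Put $\theta_a=\tilde\theta_{t_a}$ for $a\le J$ and $\theta_a=\theta^*$ for $a>J$.

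**Step 1: what the tests imply.** Let $a<b\le J$ and $b'>b$. Put $w=\theta_{b'}-\theta_b$ and $\phi=\phi_{t_a}(i)$. Both $\theta_b$ and $\theta_{b'}$ lie in $\mathcal C_{t_b}$, so both pass test $(t_a,i,s_b)$.

The weights in (2) satisfy $g_kx_k=P_{N_a,k}\phi-P_{N_a,k+1}\phi$. Subtracting the two tests therefore gives $|(\phi-P_{N_a,s_b}\phi)^\top w|\le2\gamma\|\phi\|_{\Lambda_{N_a}^{-1}}$. Since $M_{N_a}\preceq\Lambda_{N_a}$,
$$|\phi^\top w|\le\|\phi\|_{M_{N_a}^{-1}}\big(2\gamma+\|P_{N_a,s_b}^\top w\|_{M_{N_a}}\big).\tag{10}$$

**Step 2: the remainders are square-summable.** We claim that for every $b\le J$ and every $w\in\mathbb R^d$,
$$\sum_{a<b}\|P_{N_a,s_b}^\top w\|^2_{M_{N_a}}\le5\|w\|^2_{\Lambda_{N_b}}.\tag{11}$$
Put $w_k=P_{k,s_b}^\top w$ for $k\le s_b$, so that $w_k=\Pi_k^\top w_{k+1}$. By (8),
$$\|w_k\|^2_{\Lambda_k}+(x_k^\top w_{k+1})^2\le\|w_{k+1}\|^2_{\Lambda_{k+1}}.$$
Hence each $\|w_k\|^2_{\Lambda_k}$, and also $\sum_{k<s_b}(x_k^\top w_{k+1})^2$, is at most $\|w\|^2_{\Lambda_{s_b}}\le\|w\|^2_{\Lambda_{N_b}}$.

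By (4), within the window of $t_a$,
$$\|w_{N_a}\|^2_{M_{N_a}}=\frac1D\|w_{s_a}\|^2_{\Lambda_{s_a}}+\sum_{k=s_a}^{N_a-1}(x_k^\top w_{k+1})^2.$$
These ranges of $k$ are disjoint for different $a$. Summing over $a<b$ and using $J\le4D$ proves (11).

**Step 3: dyadic chaining.** We decompose the error as in the Rademacher–Menshov argument. Let $p=R+3$ and $a(l)=2^l\lceil(a+1)/2^l\rceil$. Then $a(0)=a+1$ and $a(p)\ge8D>J$, so
$$\theta^*-\theta_a=(\theta_{a+1}-\theta_a)+\sum_{l=0}^{p-1}(\theta_{a(l+1)}-\theta_{a(l)}).$$
Term $l$ vanishes unless $b=a(l)\le J$ and $a(l+1)=b+2^l$. In that case put $Z_{a,l}=\|P_{N_a,s_b}^\top(\theta_{b+2^l}-\theta_b)\|_{M_{N_a}}$, and otherwise put $Z_{a,l}=0$.

Apply Cauchy–Schwarz to the first term and (10) to the others. For every $i$, this gives
$$|\phi_{t_a}(i)^\top(\theta^*-\theta_a)|\le Z_a\|\phi_{t_a}(i)\|_{M_{N_a}^{-1}},\qquad Z_a=2p\gamma+\|\theta_{a+1}-\theta_a\|_{\Lambda_{N_a}}+\sum_{l<p}Z_{a,l}.$$
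Lemma 2 gives $\sum_a\|\theta_{a+1}-\theta_a\|^2_{\Lambda_{N_a}}\le C\beta^2/D$. For each $l$, use (11) and then Lemma 2 for the sublist $\{t_b:2^l\text{ divides }b\}$:
$$\sum_aZ_{a,l}^2\le5\sum_{b\le J,\ 2^l\mid b}\|\theta_{b+2^l}-\theta_b\|^2_{\Lambda_{N_b}}\le C\beta^2/D.$$
Since $\beta^2/D=D\gamma^2/4$, Minkowski's inequality yields $\sum_aZ_a^2\le Cp^2D\gamma^2$.

Clipping to $I_{t,i}$ cannot increase the error, because $u_{t,i}\in I_{t,i}$. Thus $2^{j_{t_a}}\le\max\{1,2Z_a/\gamma\}$, and the lemma follows. ∎

## D Regret Upper Bound

Put $w_{t,i}=\dot\ell(u_{t,i})\|\phi_t(i)\|^2_{M_{n_t}^{-1}}$. Let $G_t$ be the set of settled arms with $w_{t,i}\le1/K$. Define
$$V_t=\sum_{i\in\tau_t\cap G_t}w_{t,i}\le1,\qquad Y_t=\sum_{i\in\tau_t\setminus G_t}\min\{1,\omega_{t,i}\}\le K.$$

### D.1 Potential Bound within a Window

**Lemma 4.** Summed over the good rounds of any one window, $\sum V_t\le C\Gamma$ and $\sum Y_t\le C(K+\kappa\beta^2)\Gamma$.

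*Proof.* The last good round of the window contributes at most $1$ and $K$ to the two sums, so we discard it. The other good rounds occupy indices $s\le n<s'$, where $s$ starts the window and $s'$ starts the discarded round. Statement (G1) holds up to $s'$. Since the window has not closed, $\log\det H_n$ and $\log\det A_n$ each grow by less than $\Gamma/D$ between $s$ and $s'$.

With sums over the observations of round $t$, define
$$U_t=\sum_n\sigma_n^2\|\psi_n\|^2_{H_{n_t}^{-1}},\qquad W_t=\sum_n\|x_n\|^2_{M_{n_t}^{-1}}.$$
By (7), $\sum_t\log(1+U_t)\le\Gamma/D$.

The matrices $M_n$ need not increase, so $W_t$ requires a separate argument. Put $\pi_n'=\|x_n\|^2_{M_n^{-1}}\ge\pi_n$. Since $\Pi_nx_n=(1-\pi_n)x_n$,
$$M_{n+1}=\Pi_n\big(M_n+(1-\pi_n)^{-2}x_nx_n^\top\big)\Pi_n^\top,\qquad\frac{\det M_{n+1}}{\det M_n}=(1-\pi_n)^2+\pi'_n\ge e^{-3\pi_n}(1+\pi_n').$$
Using $M_{s'}\preceq\Lambda_{s'}$, $M_s=\Lambda_s/D$ and $\sum\pi_n\le2D\sum\nu_n\le2\Gamma$, we get
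$$\sum_{n=s}^{s'-1}\log(1+\pi_n')\le d\log D+\Gamma/D+6\Gamma\le8\Gamma.$$

For any vector $f$,
$$\|\Pi_n^\top f\|_{M_n}\le\|f\|_{M_n}+|x_n^\top f|\,\|\Lambda_n^{-1}x_n\|_{M_n}\le(1+\pi_n')\|f\|_{M_n}.$$
Together with $x_nx_n^\top\preceq\pi_n'M_n$, this gives $M_{n+1}\preceq(1+\pi_n')^3M_n$. So within round $t$,
$$\|x_n\|^2_{M_{n_t}^{-1}}\le\pi'_n\prod_{n_t\le k<n}(1+\pi_k')^3.$$
Telescoping gives $1+W_t\le\prod_n(1+\pi'_n)^3$, the product being over round $t$. Therefore $\sum_t\log(1+W_t)\le24\Gamma$.

By (9), the values $w_{t,i}$ of the settled triggered arms sum to at most $2W_t$. A settled arm outside $G_t$ has $Kw_{t,i}>1$. An unsettled arm has $\omega_{t,i}\le2D\omega_{t,i}^2$. Since also $\sigma_n^2\ge1/\kappa$,
$$V_t\le\min\{1,2W_t\},\qquad Y_t\le K\min\{1,2W_t\}+\min\{K,2D\kappa\beta^2U_t\}.$$
Apply $\min\{a,bx\}\le2(a+b)\log(1+x)$, valid for $a,b,x\ge0$, and sum over $t$. ∎

### D.2 Regret of One Round

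Set $B_*=B_1\sqrt{v_*}$ for Theorem 1 and $B_*=B_v$ for Theorem 2. In both cases, for $\mu'=\mu_t+\zeta+\zeta'$ as in Condition 3,
$$|r(S;\mu')-r(S;\mu_t)|\le\sqrt{B_*^2+\kappa B_1\Delta_t(S)}\Big(\sum_i\frac{p_i^{\mu_t,S}\zeta_i^2}{\dot\ell(u_{t,i})}\Big)^{1/2}+B_1\sum_ip_i^{\mu_t,S}|\zeta'_i|.\tag{12}$$
Under Condition 3 this is immediate. Under Condition 2 it follows from Cauchy–Schwarz and (1).

Let $\mathbb E_t$ condition on everything before the level is drawn in round $t$.

**Lemma 5.** In every good round,
$$\mathbb E_t\Delta_t(S_t)\le C\,4^{j_t}\Big(B_*\gamma\sqrt{(R+1)\,\mathbb E_tV_t}+B_1\mathbb E_t[Y_t+\kappa\beta^2V_t]\Big).$$

*Proof.* Define
$$V(S)=\sum_{i\in G_t}p_i^{\mu_t,S}w_{t,i},\qquad Y(S)=\sum_{i\notin G_t}p_i^{\mu_t,S}\min\{1,\omega_{t,i}\}.$$
Then $\mathbb E_tV_t=\sum_jq_jV(S^j)$, and likewise for $Y_t$.

Fix a level $j$ and put $j^+=\max\{j,j_t\}$. The logit of $\bar\mu^j_{t,i}$ lies in $I_{t,i}$ and is within $2^{j^++1}\rho_{t,i}$ of $u_{t,i}$. For $i\in G_t$ the interval has length at most 1, so self-concordance gives
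$$|\bar\mu^j_{t,i}-\mu_{t,i}|\le6\cdot2^{j^+}\dot\ell(u_{t,i})\rho_{t,i}.$$
For $i\notin G_t$, the difference is at most $\min\{1,\omega_{t,i}\}$.

Apply (12) with $\zeta$ supported on $G_t$ and $\zeta'$ on its complement. Since $2^{j^+}\gamma\le4\beta$, the part that involves $\Delta_t(S)$ is at most
$$24\beta\sqrt{\kappa B_1\Delta_t(S)V(S)}\le\tfrac14\Delta_t(S)+576\kappa B_1\beta^2V(S).$$
Thus, for every $S$,
$$|r(S;\bar\mu_t^j)-r(S;\mu_t)|\le\mathrm{Err}_{j^+}(S)+\tfrac14\Delta_t(S),\tag{13}$$
where $\mathrm{Err}_j(S)=6B_*2^j\gamma\sqrt{V(S)}+B_1\big(Y(S)+576\kappa\beta^2V(S)\big)$.

*Case $j\ge j_t$.* Here $\bar\mu_t^j\ge\mu_t$. Step 3, the oracle guarantee and monotonicity give $r(S^j;\bar\mu_t^j)\ge\alpha\,\mathrm{OPT}_t$. By (13), $\Delta_t(S^j)\le\frac43\mathrm{Err}_j(S^j)$.

*Case $j<j_t$.* Put $S'=S^{j_t}$. Step 3 gives $r(S^j;\bar\mu_t^j)\ge r(S';\bar\mu_t^j)$. Applying (13) to both actions,
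$$\tfrac34\Delta_t(S^j)\le\tfrac54\Delta_t(S')+\mathrm{Err}_{j_t}(S')+\mathrm{Err}_{j_t}(S^j).$$

The first case bounds $\Delta_t(S')$. So in both cases,
$$\Delta_t(S^j)\le4\,\mathrm{Err}_{j^+}(S^j)+4\,\mathrm{Err}_{j_t}(S^{j_t}).$$

Now average over $j$, noting that $\frac344^{-j}\le q_j\le4^{-j}$. For the first term,
$$\sum_jq_j2^{j^+}\sqrt{V(S^j)}\le2^{j_t}\sum_j\sqrt{q_jV(S^j)}\le2^{j_t}\sqrt{(R+1)\,\mathbb E_tV_t}.$$
For the second term, $V(S^{j_t})\le\frac434^{j_t}\mathbb E_tV_t$ and $Y(S^{j_t})\le\frac434^{j_t}\mathbb E_tY_t$. Substituting these bounds proves the lemma. ∎

### D.3 Proof of Theorems 1 and 2

Every $S^j$ is $\alpha$-optimal for some mean vector. By Condition 2, changing the mean vector changes any reward by at most $B_1K$. Hence $\Delta_t(S_t)\le2B_1K$ always. This proves both theorems when $T<D$. By Lemma 1, it also bounds the expected regret of the rounds that are not good by $2B_1K$.

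Let $T\ge D$ and $\epsilon=\sqrt{\Gamma D/T}$. In Lemma 5, use $\sqrt{\mathbb E_tV_t}\le\epsilon+\mathbb E_tV_t/\epsilon$. Both $j_t$ and the goodness of round $t$ are determined before the level is drawn. By the tower rule, the good rounds contribute at most
$$C\,\mathbb E\sum_{t\text{ good}}4^{j_t}\Big[B_*\gamma\sqrt{R+1}\,(\epsilon+V_t/\epsilon)+B_1(Y_t+\kappa\beta^2V_t)\Big].$$
A window has at most $2T/D$ rounds. By Lemma 4, the bracket summed over the good rounds of one window is at most
$$C\Big[B_*\gamma\sqrt{(R+1)\Gamma T/D}+B_1(K+\kappa\beta^2)\Gamma\Big].$$
This bound and Lemma 3 both hold on every sample path. Multiplying them and using $D\gamma=2\beta$ gives
$$\mathrm{Reg}(T)\le C(R+1)^{5/2}\Big[B_*\beta\sqrt{\Gamma T/D}+B_1D\Gamma(K+\kappa\beta^2)\Big].$$
Since $\Gamma$ and $\beta^2$ are $\tilde O(d)$, both theorems follow. ∎

## E Regret Lower Bound

We prove Theorem 3, with notation local to this section. The environment below does not use the learner's random seed. We may therefore fix the seed and average over it at the end.

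**Parameters and actions.** Let $q_0$ be a large absolute constant, and put
$$s=\Big\lfloor\min\Big\{\frac d{32q_0^2},\frac{\log(m/K)}{\log d}\Big\}\Big\rfloor\ge1.$$
By Bertrand's postulate, there is a prime $q\ge q_0$ with $d/32\le sq^2\le d/8$.

Let $\mathcal L$ be the set of the $q^2$ non-vertical lines in $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and distinct lines share at most one point.

Actions are indexed by $(l_1,\dots,l_s)\in\mathcal L^s$. Each action consists of its own $K$ base arms, which share one feature vector. This uses $Kq^{2s}\le m$ arms.

Draw $\theta\sim N(0,\epsilon^2I)$ with $\epsilon^2=sq^2/(100KT)$. There are $q$ phases of $n=\lfloor T/q\rfloor$ rounds each. Unused arms and leftover rounds have zero features.

**A Gaussian game.** First suppose that a played arm with logit $u$ generates $Y\sim N(c_0u,1)$, where $c_0=\sqrt{\pi/8}$, and that the learner sees $\mathbb 1\{Y>0\}$.

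Each phase will use $\theta$ to build its features only through $sq$ exact linear measurements. At the start of a phase, let $\mathcal G$ record all earlier measurements, random choices of the environment, actions and values $Y$. These are adaptively chosen linear observations of a Gaussian vector. Given $\mathcal G$, $\theta$ is therefore Gaussian on an affine subspace of codimension at most $sq^2\le d/8$.

Its precision on that subspace is the restriction of $\epsilon^{-2}I+Q$, where $Q\succeq0$ and $\operatorname{tr}Q\le KT\le\epsilon^{-2}d/8$. So at least $3d/4$ eigenvalues of its covariance lie in $[\epsilon^2/2,\epsilon^2]$.

In the span of the corresponding eigenvectors, choose an $sq^2$-dimensional subspace orthogonal to the conditional mean. Diagonalize the covariance form on this subspace. This gives orthonormal vectors $e_{b,x}$, indexed by blocks $b\in[s]$ and points $x\in\mathbb F_q^2$. Given $\mathcal G$, the variables $Z_{b,x}=e_{b,x}^\top\theta$ are independent centered Gaussians with variances in $[\epsilon^2/2,\epsilon^2]$.

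For each $b$, draw a uniform *planted line* $l_b^*$ and measure $Z_{b,x}$ for $x\in l_b^*$. Set $\varsigma_{b,l,x}=\operatorname{sign}Z_{b,x}$ for $l=l_b^*$ and $x\in l$. For all other lines, let the $\varsigma_{b,l,x}$ be independent uniform signs. Throughout the phase, action $(l_1,\dots,l_s)$ has the unit feature
$$(sq)^{-1/2}\sum_b\sum_{x\in l_b}\varsigma_{b,l_b,x}\,e_{b,x}.$$
Its logit is $(sq)^{-1/2}$ times the sum over $b$ of the *scores* $\sum_{x\in l_b}\varsigma_{b,l_b,x}Z_{b,x}$.

**The planted line has the best score.** Condition on $\mathcal G$ and fix $b$. The planted score is $\sum_{x\in l_b^*}|Z_{b,x}|$. It has mean at least $q\epsilon/\sqrt\pi$ and variance at most $q\epsilon^2$. It therefore exceeds $q\epsilon/2$ with probability $1-O(1/q)$.

Every other score is a centered Gaussian with variance at most $q\epsilon^2$. All of them are below $q\epsilon/4$ with probability at least $1-q^2e^{-q/32}$. For large $q_0$, the planted line thus leads by $q\epsilon/4$ with probability at least $0.9$.

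**The planted line is hard to find.** Draw all signs of block $b$ independently and uniformly. Independently draw $Z^0$ with the law of $(Z_{b,x})_x$, and generate the other blocks as above.

Let $\mathbb P_0$ be the joint law of these variables and the phase when block $b$ has coordinates $Z^0$. Let $\mathbb P_l$ be the law when the coordinates on line $l$ are instead $\varsigma_{b,l,x}|Z^0_x|$. A centered Gaussian has a uniform sign independent of its magnitude, so $\mathbb P_l$ reproduces the game given $l_b^*=l$.

Suppose an action uses line $l'$ in block $b$. Its logits under $\mathbb P_0$ and $\mathbb P_l$ differ by at most $2(sq)^{-1/2}\sum_{x\in l\cap l'}|Z^0_x|$. By the incidence properties of $\mathcal L$, the squares of these differences sum over $l$ to at most $(8/s)\sum_{x\in l'}(Z_x^0)^2$.

For each line, $\mathbb E\exp\big(\sum_{x\in l'}(Z^0_x)^2/(4\epsilon^2)\big)\le2^{q/2}$. Hence, for large $q_0$,
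$$\mathbb E\max_{l'}\sum_{x\in l'}(Z_x^0)^2\le4\epsilon^2\log(q^22^{q/2})\le2q\epsilon^2.$$
The chain rule for relative entropy now gives
$$\frac1{q^2}\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\frac{Kn}{2q^2}\cdot\frac{16q\epsilon^2}s\le0.08.$$
By Pinsker's and Jensen's inequalities, in any given round the learner uses $l_b^*$ with probability at most $q^{-2}+0.2\le0.3$.

Let $\mathcal M\le sqn$ count the pairs (round, block) in which the planted line leads by $q\epsilon/4$ and is not used. We have shown that $\mathbb E\mathcal M\ge0.6\,sqn$ in the Gaussian game.

**Transfer to logistic outcomes.** In the logistic game, after an outcome $X$ with logit $u$, the environment privately draws $Y\sim N(c_0u,1)$ conditioned on $\mathbb 1\{Y>0\}=X$. It builds the features from these values by the same rules.

Let $\Phi$ be the standard normal distribution function. The functions $\Phi(c_0u)$ and $\ell(u)$ agree to second order at 0, and Taylor's theorem gives $|\Phi(c_0u)-\ell(u)|\le|u|^3$. The two games can therefore be coupled to coincide except with probability
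$$KT\,\mathbb E\|\theta\|_2^3\le3KT(\epsilon^2d)^{3/2}\le3d^3/\sqrt{KT}.$$
The same quantity bounds $\Pr(\|\theta\|_2>1)$. For $T\ge Cd^6$ it is at most $0.05$. So in the logistic game,
$$\mathbb E\big[\mathcal M\,\mathbb 1\{\|\theta\|_2\le1\}\big]\ge0.5\,sqn\ge sT/4.$$

When $\|\theta\|_2\le1$, all logits lie in $[-1,1]$, where $\dot\ell\ge1/6$. The optimal action takes the best line in every block. Each pair counted by $\mathcal M$ therefore adds at least $\frac K6\cdot\frac{q\epsilon}{4\sqrt{sq}}$ to the regret. Hence some fixed $\theta^*$ in the unit ball satisfies
$$\mathrm{Reg}(T)\ge\frac{KT\epsilon\sqrt{sq}}{96}=\frac{s^{1/4}(sq^2)^{3/4}\sqrt{KT}}{960}.$$
Since $sq^2\ge d/32$, this proves Theorem 3. ∎
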